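\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\DR}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The approximate Douglas-Rachford algorithm measures\\ the penetration depth of two convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the experiments of D\'iaz Mill\'an, Ferreira and Ugon with overlapping sets, the residual of the approximate Douglas-Rachford (ApDR) algorithm is nearly constant for most of the run and then collapses. In this paper, we determine the height and the length of this plateau when one set is smooth and strongly convex, the other is any closed convex set, and the overlap is small. The height is governed by the \emph{penetration depth} $\rho$, the length of the shortest translation that separates the sets. With exact projections, all steps but two are exponentially close either to the opposite of this translation or to zero. With inexact projections, the iterates drift at the same velocity. The plateau can last of order $1/\rho$ iterations, although the problem is solved much earlier. With exact projections, a shadow lands in the intersection within $(\pi+o(1))\sqrt{R/(8\rho)}$ iterations, where $R$ bounds the radii of curvature, and the constant $\pi$ is optimal. No estimate depends on the dimension.
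\end{abstract}
{\bf AMS:} 65K05, 90C25, 52A20.

\section{Introduction}
Let $A,B\subset\R^n$ be closed convex sets with a common point, and consider the feasibility problem
\begin{equation}\label{prob}
\mbox{find } x^*\in S:=A\cap B.
\end{equation}
At iteration $k$, the \emph{Douglas-Rachford (DR) algorithm} \cite{DR,LM} computes two projections $y_A^k\in A$ and $y_B^k\in B$, called shadows, and moves its main iterate $x^k$ by $d^k=y_B^k-y_A^k$. D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} proved that convergence survives when the projections are computed by the conditional gradient method under a relative error test. They stop the resulting \emph{approximate Douglas-Rachford (ApDR) algorithm} when the residual $\|d^k\|$ is small.

Their experiments have a feature which the convergence theory does not explain. For two overlapping ellipses and exact projections, the data plotted in \cite[Figure~3]{DFU} give the residual $0.0488109098$ at every iteration from $13$ to $22$, and $0$ at iteration $24$. With inexact projections, the residual hovers near the same value for more than forty iterations. Yet in all these runs a shadow has solved Problem~\eqref{prob} by iteration $6$. What is this number, how long does the plateau last, and how early does a shadow land in $S$?

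Our purpose is to answer these questions when $A$ has radii of curvature between two positive numbers $\tau$ and $R$, as an ellipsoid does, and $B$ is arbitrary. Let $\rho\nu$, with $\|\nu\|=1$, be the shortest translation that moves $B$ off the interior of $A$. Its length $\rho$ is the penetration depth used in collision detection \cite{CC}. Suppose that $\rho>0$ is small. We prove that every DR sequence has an index $K'$ such that
\[
\|d^k+\rho\nu\|\le Ce^{-c\sqrt\rho\,k}\quad(k\le K'),\qquad\qquad \|d^k\|\le Ce^{-c\sqrt\rho\,k}\quad(k\ge K'+3),
\]
with constants independent of $n$, $B$ and $\rho$ (Theorem~\ref{th:exact}). Thus, after a transient, the residual takes essentially the two values $\rho$ and $0$. The ApDR iterates drift at the same velocity $-\rho\nu$, and their shadows $y_B^k$ solve Problem~\eqref{prob} throughout the plateau (Theorem~\ref{th:plateau}). If the initial point is fixed and the sets are moved towards tangency, then, apart from a degenerate case, the plateau lasts a constant times $1/\rho$ iterations, whereas a shadow is feasible after $O(\log(1/\rho))$ (Corollary~\ref{cor:fixed}). In the worst case, the DR shadow $y_B^k$ needs $(\pi+o(1))\sqrt{R/(8\rho)}$ iterations to land in $S$ (Theorem~\ref{th:arrival} and Section~\ref{sec:ex}).

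The closest earlier results concern disjoint sets. In that case $d^k$ converges to the gap vector, as shown by Bauschke, Combettes and Luke \cite{BCL}; see also \cite{BM}. We borrow from that theory the idea of comparing the iterates with an orbit on which the DR operator is a translation. For overlapping sets this orbit has finite length and $d^k\to0$, so the penetration depth cannot be seen in the limit. Phases with a constant step were identified by Boley \cite{Boley} for the alternating direction method on linear and quadratic programs, where the iteration is piecewise affine. Phan \cite{Phan} proved linear convergence when the relative interiors meet, and remarked that shadows can be accurate long before the main iterates are. Sublinear rates under H\"older regularity are given in \cite{BLT}, and the order $k^{-1/2}$ for the residual is sharp over all convex pairs \cite{AZ}. Finite convergence is proved in \cite{BDNP,BD} for special pairs, such as an affine subspace and a polyhedron, or a hyperplane and an epigraph, under Slater's condition. Our proofs also adapt two known mechanisms, namely the contraction produced by a smooth strongly convex term \cite{LM,GB} and the spiral produced by two lines \cite{BBNPW}. We know of no earlier result, even with exact projections, that identifies the plateau with the penetration depth or gives the sharp arrival time of a shadow for curved sets.

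Section~\ref{sec:pre} collects the geometry and the basic inequalities. The plateau is studied in Section~\ref{sec:plateau} and the arrival of the shadow in Section~\ref{sec:arrival}. Section~\ref{sec:ex} contains examples and returns to the experiments of \cite{DFU}. Final remarks are made in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
We write $\PJ_C$ for the projection onto a closed convex set $C$, $\Ball(z,t)$ for the closed ball with centre $z$ and radius $t\ge0$, and $t_\pm:=\max\{\pm t,0\}$.

\begin{definition}
Let $0<\tau\le R$. A nonempty compact convex set $A$ is $(\tau,R)$-round if for each $y\in\partial A$ there is a unit vector $\nu(y)$ such that
$\Ball(y-\tau\nu(y),\tau)\subset A\subset\Ball(y-R\nu(y),R)$.
\end{definition}
The vector $\nu(y)$ is then the only outer unit normal at $y$. By Blaschke's rolling theorem \cite[Section~3.2]{Sch}, a $C^2$ convex body with principal radii of curvature in $[\tau,R]$ is $(\tau,R)$-round. For $y\in\partial A$, the two inclusions give
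\begin{align}
\|z-y\|^2&\le 2R\langle\nu(y),y-z\rangle, && z\in A,\label{outer}\\
\dist(z,A)&\le\langle\nu(y),z-y\rangle+\|z-y\|^2/(2\tau), && z\notin\inte A.\label{inner}
\end{align}
\emph{From now on, $A$ is $(\tau,R)$-round, $B$ is closed and convex, and $S\ne\varnothing$.}

\begin{definition}
The depth of $B$ in $A$ is $\rho:=\max_{z\in S}\dist(z,\partial A)$. We fix a maximizer $q$ and a point $p\in\partial A$ nearest to $q$, and set $\nu:=\nu(p)$.
\end{definition}
Since $\Ball(q,\rho)\subset A$, we have $p=q+\rho\nu$ and $\rho\le R$. The first lemma identifies $\rho$ with the penetration depth when $\rho<\tau$, and gives an error bound. For $\eta\ge0$ with $\rho+\eta>0$, put
\[
\vartheta(\eta):=\Big(1+\frac{2R}{4\rho+\eta}\Big)^{-1/2}.
\]

\begin{lemma}\label{le:geo}
The following statements hold.
\begin{enumerate}
\item[(i)] If $\rho<\tau$, then $\langle\nu,z-q\rangle\ge0$ for all $z\in B$, and $\|z-p\|^2\le2R\rho$ for all $z\in S$. Moreover, $\rho\nu$ is the unique shortest vector $v$ with $(B+v)\cap\inte A=\varnothing$.
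\item[(ii)] If $y\in B$ and $F:=\dist(y,A)>0$, then $F\ge\vartheta(F)\dist(y,S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A point of $B$ at distance less than $\tau-\rho$ from $p-\tau\nu$ would contradict the maximality of $\rho$. Hence $q=\PJ_B(p-\tau\nu)$, which gives the first inequality. The second follows from \eqref{outer}. The first inequality shows that $B+\rho\nu$ misses $\inte A$. If $\|v\|\le\rho$ and $v\ne\rho\nu$, then $q+v$ is interior to $\Ball(p-\tau\nu,\tau)\subset A$.

(ii) Let $z\in S\cap\partial A$ be the point of $[q,y]\cap A$ closest to $y$. Write $y=z+te$ and $q=z-he$, with $\|e\|=1$, $t>0$, $h\ge0$, and put $\xi:=\langle\nu(z),e\rangle$. Then $\xi\ge0$, since otherwise the segment $[z,y]$ would enter the inner ball at $z$. From $\Ball(q,\rho)\subset\Ball(z-R\nu(z),R)$ we get
$(R-\rho)^2\ge R^2+h^2-2Rh\xi\ge R^2(1-\xi^2)$.
Set $v:=F/t$. The supporting half-space at $z$ gives $v\ge\xi$, and the outer ball at $z$ gives $2RF+F^2\ge t^2+2Rt\xi$. Multiplying by $v^2/F$, we obtain
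\[
v^2(2R+F)\ge F+2Rv\xi\ge F+2R\xi^2\ge D:=F+4\rho-2\rho^2/R.
\]
Since $D\ge F+2\rho$, we have $D/\vartheta(F)^2=D+2R-4\rho^2/(F+4\rho)\ge2R+F$. Therefore $v\ge\vartheta(F)$, and it remains to note that $t\ge\dist(y,S)$.
\end{proof}

We now recall the algorithm of \cite{DFU}, without its stopping test.

\medskip
\noindent{\bf ApDR algorithm.} Take $\beta\in[0,1)$, forcing parameters $\epsilon_k,\delta_k\ge0$ with $2(\epsilon_k+\delta_k)\le\beta$, and points $x^1\in\R^n$, $y_A^0\in A$, $y_B^0\in B$. Write $d^k:=y_B^k-y_A^k$ and $r_k:=\|d^k\|$. For $k\ge1$, choose $y_A^k\in A$ and then $y_B^k\in B$ so that the vectors $a^k:=x^k-y_A^k$ and $b^k:=2y_A^k-x^k-y_B^k$ satisfy
\begin{equation}\label{inexact}
\langle a^k,z-y_A^k\rangle\le\epsilon_kr_{k-1}^2\quad\forall z\in A,\qquad
\langle b^k,z-y_B^k\rangle\le\delta_kr_{k-1}^2\quad\forall z\in B,
\end{equation}
and set $x^{k+1}:=x^k+d^k=y_B^k+a^k$.

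\medskip
The inequalities \eqref{inexact} are the stopping tests of the conditional gradient subroutine, and we allow any points that satisfy them. For $\beta=0$ we recover the DR algorithm $x^{k+1}=\DR(x^k)$, where $\DR:=\mathrm{Id}-\PJ_A+\PJ_B(2\PJ_A-\mathrm{Id})$, and we may take $r_0=0$. Both $\DR$ and $\mathrm{Id}-\DR$ are nonexpansive, and the DR sequence converges \cite{LM}.

Put $\kappa:=(1-\beta)/2$ and $s_k:=(r_{k-1}^2+r_k^2)^{1/2}$, and define
\begin{gather*}
\lambda_k:=\dist(x^k,A),\qquad F_k:=\dist(y_B^k,A),\qquad t_k:=\dist(y_B^k,S),\\
\ell_k(z):=\big(\|x^k-z\|^2+(1-\kappa)r_{k-1}^2\big)^{1/2},\qquad \ell_k:=\min_{z\in S}\ell_k(z),\qquad h_k:=(\ell_k^2-\lambda_k^2)^{1/2}.
\end{gather*}
It is immediate that
\begin{equation}\label{trivial}
F_k\le r_k\le\sqrt2\,h_{k+1},\qquad \dist(x^{k+1},S)\le\|a^k\|+t_k,\qquad \ell_{k+1}\le\|a^k\|+t_k+r_k.
\end{equation}
We fix $L\ge\ell_1$. \emph{The letters $C$ and $c$, with or without numerical subscripts, denote positive constants that depend only on $\tau$, $R$, $\beta$ and $L$, unless stated otherwise.} Those without subscripts may change from line to line.

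The next lemma refines the Fej\'er-type estimate of \cite[Proposition~6]{DFU}.

\begin{lemma}\label{le:basic}
Let $k\ge1$ and $u,v,\bar a,\bar b\in\R^n$ with $\bar a+\bar b=u-v$. Then
\begin{equation}\label{identity}
\|x^{k+1}-v-\bar a\|^2+\|d^k+u-v\|^2+2\langle a^k-\bar a,y_A^k-u\rangle+2\langle b^k-\bar b,y_B^k-v\rangle=\|x^k-u-\bar a\|^2.
\end{equation}
If $\Ball(z,t)\subset A$, then
\begin{equation}\label{ball}
\langle a^k,y_A^k-z\rangle\ge t\|a^k\|-\epsilon_kr_{k-1}^2,
\end{equation}
and if moreover $z\in B$, then
\begin{equation}\label{fejer}
\ell_{k+1}(z)^2\le\ell_k(z)^2-\kappa s_k^2-2t\|a^k\|.
\end{equation}
Finally,
\begin{equation}\label{ell}
\ell_{k+1}^2\le\ell_k^2-\kappa s_k^2,\qquad r_k\le\ell_k,\qquad \lambda_k^2\le\|a^k\|^2\le\lambda_k^2+\beta r_{k-1}^2\le\ell_k^2.
\end{equation}
\end{lemma}
\begin{proof}
With $y:=y_A^k-u$, $y':=y_B^k-v$ and $a:=a^k-\bar a$, equality \eqref{identity} reads
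\[
\|y'+a\|^2+\|y'-y\|^2+2\langle a,y\rangle+2\langle y-y'-a,y'\rangle=\|y+a\|^2,
\]
which follows by expansion. To get \eqref{ball}, maximize the left side of the first inequality in \eqref{inexact} over $\Ball(z,t)$. If also $z\in B$, then \eqref{identity} with $u=v=z$ and $\bar a=\bar b=0$ gives
\begin{equation}\label{fejer0}
\|x^{k+1}-z\|^2+r_k^2+2t\|a^k\|\le\|x^k-z\|^2+\beta r_{k-1}^2.
\end{equation}
This is \eqref{fejer}, because $\beta=1-2\kappa$. Taking $z=\PJ_S(x^k)$ and $t=0$ gives the first two claims in \eqref{ell}. For the last one, \eqref{inexact} implies $\|x^k-z\|^2\ge\|a^k\|^2-\beta r_{k-1}^2$ for all $z\in A$.
\end{proof}

We close the section by showing that, near $S$, an infeasible shadow pushes the main iterate away from $A$.

\begin{lemma}\label{le:push}
Suppose that $F_k>0$ and $\ell_k\le\kappa\tau/8$. Then
\begin{gather}
\lambda_{k+1}\ge\lambda_k+F_k-\frac{\beta r_{k-1}^2}{\tau}-\frac{2\|a^k\|r_k^2}{\tau^2}\ge\lambda_k+F_k-\frac{s_k^2}{\tau},\label{push}\\
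h_{k+1}^2\le h_k^2-\frac\kappa2s_k^2,\qquad\qquad h_{k+1}\le\Big(1+\frac{\ell_k}{\tau}\Big)t_k+2s_k.\label{hk}
\end{gather}
\end{lemma}
\begin{proof}
Let $y:=\PJ_A(y_B^k)$ and $e:=\nu(y)$, so that $y_B^k=y+F_ke$. Put $a:=a^k$, $\omega:=\|a\|-\langle a,e\rangle$ and $a':=a-\|a\|e$. Then $\|a'\|^2=2\|a\|\omega$. Apply \eqref{ball} to $\Ball(y-\tau e,\tau)$. Since $\langle e,y_A^k-y\rangle\le0$ and $\|y_A^k-y\|\le r_k$, we get
\[
\tau\omega\le\epsilon_kr_{k-1}^2+\langle a,y_A^k-y\rangle\le\epsilon_kr_{k-1}^2+\|a'\|r_k\le\epsilon_kr_{k-1}^2+\frac{\tau\omega}2+\frac{\|a\|r_k^2}\tau.
\]
Hence $\tau\omega\le\beta r_{k-1}^2+2\|a\|r_k^2/\tau\le s_k^2$, and so $\|a'\|\le s_k$. Now
$\lambda_{k+1}\ge\langle e,x^{k+1}-y\rangle=\|a\|+F_k-\omega$,
which proves \eqref{push}. As $\|a\|+F_k\le2\ell_k$, it also gives
\begin{equation}\label{lam2}
\lambda_{k+1}^2\ge(\|a\|+F_k)^2-4\ell_k\omega\ge(\|a\|+F_k)^2-\kappa s_k^2/2.
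\end{equation}
The first inequality in \eqref{hk} follows from \eqref{lam2} and \eqref{ell}.

Let $z:=\PJ_S(y_B^k)$. Then $z\notin\inte A$, since otherwise $[z,y_B^k]$ would contain points of $S$ closer to $y_B^k$. Also $\|y-z\|\le t_k$. Thus \eqref{inner} gives $\langle e,y_B^k-z\rangle\le F_k+t_k^2/(2\tau)$, and
\[
\|x^{k+1}-z\|^2=t_k^2+\|a\|^2+2\langle\|a\|e+a',y_B^k-z\rangle\le(\|a\|+F_k)^2+(1+\ell_k/\tau)t_k^2+2t_ks_k.
\]
Together with \eqref{lam2}, this yields $h_{k+1}^2\le(1+\ell_k/\tau)t_k^2+2t_ks_k+2s_k^2$, which implies the second inequality in \eqref{hk}.
\end{proof}

\section{The plateau of the ApDR algorithm}\label{sec:plateau}
In this section $0\le\rho\le\tau/2$. We show that the iterates are attracted to the half-line $q+\R_+\nu$ and then travel down it. Write $x^k=q+m_k\nu+w^k$ with $w^k\perp\nu$, and define
\begin{gather*}
g_k:=\langle\nu,p-y_A^k\rangle+\langle\nu,y_B^k-q\rangle,\qquad \zeta_k:=\|a^k\|-\langle a^k,\nu\rangle,\\
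U_k:=\ell_k(q)^2-(m_k)_+^2=\|w^k\|^2+(m_k)_-^2+(1-\kappa)r_{k-1}^2.
\end{gather*}
Both terms of $g_k$ are nonnegative, by \eqref{outer} and Lemma~\ref{le:geo}(i). Therefore
\begin{equation}\label{drift}
m_{k+1}-m_k=\langle d^k,\nu\rangle=g_k-\rho\ge-\rho.
\end{equation}
By \eqref{fejer}, the sequence $\ell_k(q)$ is nonincreasing and bounded by $L+2R$. In particular, $|m_k|\le C$ and $U_k\le u_0:=(L+2R)^2$.

\begin{lemma}\label{le:ray}
For all $k\ge1$ we have $\|w^k\|^2+(m_k)_-^2\le C(g_k+\zeta_k)$ and
\begin{gather}
U_{k+1}\le U_k-\kappa s_k^2-\tau\zeta_k-2(m_k)_+g_k+2\rho^2\le\big(1-c_0(m_k)_+\big)U_k+2\rho^2,\label{U}\\
\|w^{k+1}\|^2+\|d^k+\rho\nu\|^2+2\tau\zeta_k+2(m_k-2\rho)g_k\le\|w^k\|^2+\beta r_{k-1}^2,\label{W}
\end{gather}
where $c_0(m_k)_+\le1$. If $m_k>0$ and $E_k:=(U_k+\rho^2)/m_k$, then
\begin{equation}\label{E}
r_k\ge\rho-E_k,\qquad\qquad F_k\le(CE_k-\rho)_+.
\end{equation}
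\end{lemma}
\begin{proof}
The quantity $\|w^k\|^2+(m_k)_-^2$ is the squared distance from $x^k$ to $q+\R_+\nu$. This half-line contains $p+\|a^k\|\nu$, and \eqref{outer} gives
\[
\big\|x^k-p-\|a^k\|\nu\big\|\le\|y_A^k-p\|+\big\|a^k-\|a^k\|\nu\big\|\le\sqrt{2Rg_k}+\sqrt{2L\zeta_k}.
\]
This proves the first claim. Next, \eqref{ball} applied to $\Ball(p-\tau\nu,\tau)$ gives
\begin{equation}\label{zeta}
\langle a^k,y_A^k-p\rangle\ge\tau\zeta_k-\epsilon_kr_{k-1}^2.
\end{equation}
Hence $\langle a^k,y_A^k-q\rangle\ge(\tau-\rho)\zeta_k+\rho\|a^k\|-\epsilon_kr_{k-1}^2$. Using \eqref{identity} with $u=v=q$ and $\bar a=\bar b=0$, we obtain
\[
\ell_{k+1}(q)^2\le\ell_k(q)^2-\kappa s_k^2-\tau\zeta_k-2\rho\|a^k\|.
\]
By convexity and \eqref{drift}, $(m_{k+1})_+^2\ge(m_k)_+^2+2(m_k)_+(g_k-\rho)$. Subtracting and using $(m_k)_+\le\rho+\|a^k\|$ gives the first inequality in \eqref{U}. The second holds because $U_k\le C(g_k+\zeta_k+s_k^2)$ and $(m_k)_+\le C$.

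For \eqref{W}, use \eqref{identity} with $u=p$, $v=q$, $\bar a=(m_k-\rho)\nu$ and $\bar b=-(m_k-2\rho)\nu$. Its right side is $\|w^k\|^2$, and its first term is at least $\|w^{k+1}\|^2$. By \eqref{zeta} and \eqref{inexact}, the remaining two inner product terms add up to at least $2\tau\zeta_k+2(m_k-2\rho)g_k-\beta r_{k-1}^2$.

Finally, if $m_k>0$, then \eqref{U} and $U_{k+1}\ge0$ give $g_k\le E_k$ and $r_k^2\le CE_k$. The first bound in \eqref{E} follows from \eqref{drift}. The second follows from \eqref{inner} at $p$, since $\langle\nu,y_B^k-p\rangle\le g_k-\rho$ and $\|y_B^k-p\|^2\le4Rg_k+2r_k^2$.
\end{proof}

The contraction in \eqref{U} is weak when $m_k$ is small. However, if $U_k$ stays large, then \eqref{drift} forces $m_k$ to grow. The next result exploits this feedback.

\begin{proposition}\label{pr:attract}
For all $k\ge1$, we have $U_k\le C(k^{-2}+\rho)$.
\end{proposition}
\begin{proof}
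We claim that there are $C_0$ and $C_1\ge\sqrt{u_0}$ such that, for $u>0$ with $C_0\rho\le u\le u_0$ and $M:=\lceil C_1/\sqrt u\rceil$,
\begin{equation}\label{halve}
U_i\le2u\quad\Longrightarrow\quad U_{i+2M}\le u.
\end{equation}
The constant $C_0$ will be chosen after $C_1$, so we may assume $4M\rho^2\le8C_1u^{3/2}/C_0^2\le u/2$. Suppose that \eqref{halve} fails. Then \eqref{U} gives $U_k\ge u/2$ for $i\le k\le i+2M$, and $\sum_{k=i}^{i+2M-1}(\kappa s_k^2+\tau\zeta_k)\le2u$. Summing $U_k\le C(g_k+\zeta_k+s_k^2)$, we get
\[
\sum_{k=i}^{i+M-1}g_k\ge c_1Mu-C_2u,
\]
where $c_1,C_2$ do not depend on $C_0,C_1$. Since $m_i\ge-\sqrt{2u}$ and $Mu\ge C_1\sqrt u$, it follows from \eqref{drift} that, for large $C_1$ and $C_0$,
\[
m_k\ge c_1Mu-C_2u-\sqrt{2u}-2M\rho\ge c_1Mu/2,\qquad i+M\le k<i+2M.
\]
Now \eqref{U} gives $U_{i+2M}\le3u-c_0c_1M^2u^2/4\le(3-c_0c_1C_1^2/4)u$. This is negative for large $C_1$, a contradiction. Thus \eqref{halve} holds.

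Let $u_i:=2^{-i}u_0$, $k_0:=1$ and $k_i:=k_{i-1}+2\lceil C_1/\sqrt{u_i}\rceil$, so that $k_i\le C/\sqrt{u_i}$. By induction, $U_k\le u_i$ for all $k\ge k_i$, provided $i=0$ or $u_i\ge C_0\rho$. Given $k$, take the largest such $i$ with $k_i\le k$. Then $U_k\le2u_{i+1}$, and either $u_{i+1}<C_0\rho$ or $k<C/\sqrt{u_{i+1}}$.
\end{proof}

The following proposition controls the end of the run.

\begin{proposition}\label{pr:end}
Let $M>0$ and $\rho>0$, and suppose that $\ell_j\le M\sqrt\rho\le\kappa\tau/8$. Then $\ell_k\le C\ell_je^{-c\sqrt\rho(k-j)}$ for all $k\ge j$, where the constants depend also on $M$.
\end{proposition}
\begin{proof}
We may assume $\ell:=\ell_j>0$. Let $t:=\ell/(M\sqrt\rho)$ and $z:=(1-t)\PJ_S(x^j)+tq\in B$. Then $\Ball(z,t\rho)\subset A$, and Lemma~\ref{le:geo}(i) gives $\ell_j(z)\le\ell+Ct\sqrt\rho\le C\ell$. Summing \eqref{fejer}, we obtain
\begin{equation}\label{suma}
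\sum_{k\ge j}\lambda_k\le\sum_{k\ge j}\|a^k\|\le C\ell/\sqrt\rho.
\end{equation}
Suppose that $\ell_{j+N}^2>(1-\kappa/100)\ell^2$. By \eqref{ell}, $\sum_{k=j}^{j+N-1}s_k^2\le\ell^2/100$. Put $\vartheta:=\vartheta(0)\ge c\sqrt\rho$. For $j\le k<j+N$, Lemma~\ref{le:geo}(ii) and \eqref{trivial} give
\[
\|a^k\|+F_k/\vartheta\ge\dist(x^{k+1},S)\ge(\ell_{k+1}^2-r_k^2)^{1/2}\ge0.9\,\ell.
\]
If $\|a^k\|\ge\ell/2$, then \eqref{ell} gives $\lambda_{k+1}\ge\|a^k\|-r_{k-1}-r_k\ge0.3\,\ell$. Otherwise, \eqref{push} gives $\lambda_{k+1}\ge\lambda_k+0.4\,\vartheta\ell-s_k^2/\tau$. The terms $s_k^2/\tau$ add up to less than $\ell/100$. Considering the last step of the first kind before $k$, if there is one, we see that $\lambda_k\ge\ell/4$ for $j+1/\vartheta\le k\le j+N$. By \eqref{suma}, $N\le C/\sqrt\rho$.

Thus $\ell_k^2$ decreases by the factor $1-\kappa/100$ within $C/\sqrt\rho$ iterations. The hypothesis persists at later indices, so the argument can be repeated.
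\end{proof}

We can now describe the whole trajectory. In the next theorem, $K$ marks the end of the plateau.

\begin{theorem}\label{th:plateau}
There is $\rho_0>0$, depending only on $\tau,R,\beta,L$, with the following property. If $0<\rho\le\rho_0$, then for every ApDR sequence with $\ell_1\le L$ there is an integer $K$, with $K=0$ or $\rho^{-1/2}\le K\le C/\rho$, such that:
\begin{enumerate}
\item[(i)] $\|x^k-q-\rho(K-k)_+\nu\|\le C(1/k+\sqrt\rho)$ for all $k\ge1$.
\item[(ii)] $r_k\le Ce^{-c\sqrt\rho(k-K)}$ for all $k>K$.
\item[(iii)] For each $\gamma\in(0,1)$ there is $C_\gamma$, depending only on $\gamma,\tau,R,\beta,L$, such that
\[
y_B^k\in A\cap B\qquad\mbox{and}\qquad r_k\ge(1-\gamma)\rho
\]
for all $k$ in $I:=\{k:\ \rho Kk\ge C_\gamma\log(1/\rho),\ k\le K-C_\gamma\rho^{-1/2}\}$. Moreover, the mean of $r_k^2$ over any $C_\gamma\rho^{-1/2}$ or more consecutive indices of $I$ is at most $(1+\gamma)\rho^2/(1-\beta)$.
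\end{enumerate}
\end{theorem}
\begin{proof}
We take $\rho_0\le\min\{\tau/2,1/256\}$, and small enough for Proposition~\ref{pr:end} to apply where it is invoked below. Let $j:=\lceil\rho^{-1/2}\rceil$ and $\mu:=(m_j)_+$. For $k\le j$ we have $\mu\le\ell_k(q)\le(m_k)_++\sqrt{U_k}$, and $\mu\ge(m_k)_+-\rho j$ by \eqref{drift}. Hence Proposition~\ref{pr:attract} gives
\begin{equation}\label{early}
\|x^k-q-\mu\nu\|\le C_3/k\quad(k\le j),\qquad\qquad U_k\le C\rho\quad(k\ge j).
\end{equation}
If $\mu<\sqrt\rho$, set $K:=0$. Then $\ell_k(q)\le\ell_j(q)\le C\sqrt\rho$ for $k\ge j$. This and \eqref{early} give (i). Item (ii) follows from Proposition~\ref{pr:end} and $r_k\le\ell_k\le L$, and $I$ is empty.

Suppose that $\mu\ge\sqrt\rho$. Set
\[
K:=\lceil\mu/\rho\rceil\ge j,\qquad j_0:=\min\{j,\lceil2C_3/\mu\rceil\},\qquad\sigma_k:=\tfrac14\big(\rho(K-k)+\sqrt\rho\big).
\]
Note that $\rho Kj_0\le C$. For $j_0\le k<j$, \eqref{early} gives $m_k\ge\mu/2$. For $j\le k\le K$, \eqref{drift} gives $m_k\ge\mu-\rho(k-j)\ge\rho(K-k)+\sqrt\rho/2$. In both cases
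\begin{equation}\label{sigma}
m_k\ge\sigma_k\ge\sqrt\rho/4\ge4\rho,\qquad\sum_{i=j_0}^{k-1}\sigma_i\ge\frac{\rho Kk}8-C\qquad(j_0\le k\le K).
\end{equation}

By \eqref{U}, $2g_k\le(U_k-U_{k+1}+2\rho^2)/\sigma_k$ for $j\le k<K$. The weights $1/\sigma_k$ increase and $0\le U_k\le C\rho$. Summation by parts therefore gives
\[
2\sum_{k=j}^{K-1}g_k\le\frac{C\rho+2K\rho^2}{\sigma_K}\le C\sqrt\rho.
\]
By \eqref{drift}, $|m_k-\rho(K-k)|\le C\sqrt\rho$ for $j\le k\le K$. Together with \eqref{early}, this proves (i) for $k\le K$ and shows that $\ell_K(q)\le C\sqrt\rho$. The monotonicity of $\ell_k(q)$ gives the rest of (i), and Proposition~\ref{pr:end} gives (ii).

It remains to prove (iii). Since $\sigma_k$ decreases, \eqref{U}, \eqref{sigma} and induction yield
\[
U_k\le U_{j_0}\prod_{i=j_0}^{k-1}(1-c_0\sigma_i)+\frac{2\rho^2}{c_0\sigma_k}\le Ce^{-c\rho Kk}+\frac{C\rho^2}{\sigma_k},\qquad j_0\le k\le K.
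\]
If $C_\gamma$ is large and $k\in I$, then $k\ge j_0$ and $U_k+\rho^2\le C\rho^2/\sigma_k$. Consequently
$E_k\le C\rho^2/\sigma_k^2\le C/(K-k)^2\le C\rho/C_\gamma^2$,
and the first two claims follow from \eqref{E}. Finally, \eqref{drift} gives $r_k^2=\|d^k+\rho\nu\|^2-2\rho g_k+\rho^2$. So \eqref{W} implies $\|w^{k+1}\|^2+r_k^2\le\|w^k\|^2+\beta r_{k-1}^2+\rho^2$ on $I$. Summing over $M$ consecutive indices of $I$, starting at $i$, we get
\[
(1-\beta)\sum_{k=i}^{i+M-1}r_k^2\le U_i+M\rho^2\le C\rho^{3/2}+M\rho^2,
\]
which proves the last claim.
\end{proof}

Since $K=0$ or $K\ge\rho^{-1/2}$, the set $I$ omits only $O(\rho^{-1/2}\log(1/\rho))$ of the indices $k\le K$. With exact projections, the plateau is exponentially flat and ends abruptly.

\begin{theorem}\label{th:exact}
Let $\beta=0$ in Theorem~\ref{th:plateau}. There is an integer $K'$ with $K\le K'\le K+C\rho^{-1/2}$ such that
\[
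\|d^k+\rho\nu\|\le Ce^{-c\rho Kk}\quad(1\le k\le K'),\qquad
\|d^k\|\le Ce^{-c\rho K^2-c\sqrt\rho(k-K')}\quad(k\ge K'+3).
\]
In their respective ranges, both right sides are at most $Ce^{-c\sqrt\rho\,k}$.
\end{theorem}
\begin{proof}
If $K=0$, take $K':=0$ and use Theorem~\ref{th:plateau}(ii). Let $K>0$. By \eqref{W}, \eqref{sigma} and the first claim of Lemma~\ref{le:ray},
\[
\|w^{k+1}\|^2+\|d^k+\rho\nu\|^2\le\|w^k\|^2-2\tau\zeta_k-\sigma_kg_k\le(1-c\sigma_k)\|w^k\|^2,\qquad j_0\le k\le K.
\]
Hence $\|d^k+\rho\nu\|\le\|w^k\|\le Ce^{-c\rho Kk}$ in this range. For $k<j_0$ the required bound is trivial, because $\rho Kj_0\le C$.

We compare the rest of the run with the sequence $\bar x^K:=q+m_K\nu$, $\bar x^{k+1}:=\DR(\bar x^k)$. If $m\ge\rho$, the point $q+m\nu$ has projection $p$ onto $A$, and its reflection is $q+(2\rho-m)\nu$. If $m\ge2\rho$, this reflection has projection $q$ onto $B$, by Lemma~\ref{le:geo}(i), so $\DR(q+m\nu)=q+(m-\rho)\nu$. Set $K':=K+\lfloor m_K/\rho\rfloor-2$. Then $\bar x^{k+1}-\bar x^k=-\rho\nu$ for $K\le k\le K'$, and $\bar x^{K'+1}=q+m\nu$ with $\rho\le m<2\rho$. As $\PJ_B$ is nonexpansive and fixes $q$,
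\[
\bar x^{K'+2}=\PJ_B\big(q+(2\rho-m)\nu\big)+(m-\rho)\nu\in\Ball(q,\rho)\subset A.
\]
Therefore $\bar x^{K'+3}=\PJ_B(\bar x^{K'+2})\in\Ball(q,\rho)\cap B\subset S$, and the comparison sequence is constant from then on.

By nonexpansiveness, for all $k\ge K$ both $\|x^k-\bar x^k\|$ and $\|d^k-(\bar x^{k+1}-\bar x^k)\|$ are at most $\|w^K\|\le Ce^{-c\rho K^2}$. From $4\rho\le m_K\le C\sqrt\rho$ we get $K\le K'\le K+C\rho^{-1/2}\le CK$. Thus the first estimate extends to $k\le K'$, with a smaller $c$. Moreover, $r_{K'+3}\le\|w^K\|$ and $\ell_{K'+4}\le\min\{2\|w^K\|,\ell_K\}$, so Proposition~\ref{pr:end} gives the second estimate. The last assertion follows from $K\ge\rho^{-1/2}$ and $K'\le CK$.
\end{proof}

The length of the plateau can be read off from the limiting problem, in which the sets only touch.

\begin{corollary}\label{cor:fixed}
Let $B_0$ be a closed convex set that meets $A$ at $p$ and misses $\inte A$, and let $\nu=\nu(p)$. Fix $x^1$, let $\hat x^k\to x^*$ be the DR sequence for $(A,B_0)$ starting at $x^1$, and suppose that $\hat x^k\ne p$ for all $k$. Then $\mu^*:=\|x^*-p\|>0$. As $\rho\downarrow0$, the DR sequence for $(A,B_0-\rho\nu)$ starting at $x^1$ satisfies
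\[
\min\{k\ge1:\ r_k\le\rho/2\}=\frac{\mu^*+o(1)}\rho,\qquad \min\{k\ge1:\ y_B^k\in A\}=O\Big(\log\frac1\rho\Big).
\]
\end{corollary}
\begin{proof}
Suppose that $x^*=p$, and use the notation of this section for $(A,B_0)$, whose depth is $0$. By \eqref{drift}, $m_k$ is nondecreasing with limit $0$. Since $y_A^k\to p$, \eqref{zeta} gives $\zeta_k\le\|a^k\|/2$ for large $k$. Then $0\ge m_{k+1}\ge\langle a^k,\nu\rangle\ge\|a^k\|/2$. So for large $k$ we have $\hat x^k\in A$ and $m_k=0$, whence $\hat x^k=p$ by \eqref{outer}. This contradiction shows that $\mu^*>0$.

For $\rho<\tau$, Lemma~\ref{le:geo}(i) for $B_0$ and the inner ball at $p$ show that $B_0-\rho\nu$ has depth $\rho$, with $q=p-\rho\nu$. For fixed $k$, $x^k\to\hat x^k$ as $\rho\downarrow0$. Hence Theorem~\ref{th:plateau}(i) gives $\limsup_{\rho\downarrow0}\|\hat x^k-p-\rho K\nu\|\le C/k$. Letting $k\to\infty$, we obtain $\rho K\to\mu^*$. For small $\rho$, Theorem~\ref{th:exact} gives $r_K>\rho/2\ge r_{K'+3}$. As $r_1,r_2,\dots$ is nonincreasing, the first formula follows. The second follows from Theorem~\ref{th:plateau}(iii).
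\end{proof}

\section{Arrival of the shadow sequence}\label{sec:arrival}
In this section the depth $\rho$ is arbitrary. We estimate
\[
N(\eta):=\inf\{k\ge1:\ \dist(y_B^k,A)\le\eta\},
\]
whether or not a plateau occurs. In particular, $N(0)$ is the first iteration at which $y_B^k$ solves Problem~\eqref{prob}. The idea is that, while the shadow is infeasible, the angle $\arcsin(\lambda_k/\ell_k)$ advances at a definite rate, and this angle cannot exceed $\pi/2$.

\begin{proposition}\label{pr:angle}
Let $\vartheta>0$ and $N>j$. Suppose that $\ell_j\le\kappa\tau/8$, and that $F_k>0$ and $F_k\ge\vartheta t_k$ for $j\le k<N$. Then $h_j\ge h_N>0$ and
\[
\sqrt{N-j}\le\sqrt Q+5\sqrt{H/\kappa},\qquad Q:=\frac1\vartheta\Big(1+\frac{\ell_j}\tau\Big)\Big(\frac\pi2+\frac{4\ell_j}{\kappa\tau}\Big),\qquad H:=\log\frac{h_j}{h_N}.
\]
\end{proposition}
\begin{proof}
By \eqref{trivial} and \eqref{hk}, $h_j\ge\dots\ge h_N>0$. Let $\alpha_k:=\arcsin(\lambda_k/\ell_k)\in[0,\pi/2)$, so that $\cos\alpha_k=h_k/\ell_k$. All sums below run over $j\le k<N$. The concavity of the sine, the inequality $\ell_{k+1}\le\ell_k$ and \eqref{push} give
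\[
\alpha_{k+1}-\alpha_k\ge\frac{\sin\alpha_{k+1}-\sin\alpha_k}{\cos\alpha_k}\ge\frac{\lambda_{k+1}-\lambda_k}{h_k}\ge\frac{F_k}{h_k}-\frac{s_k^2}{\tau h_k}.
\]
The first inequality in \eqref{hk} gives $s_k^2/h_k\le4(h_k-h_{k+1})/\kappa$. Hence $\sum F_k/h_k\le\pi/2+4\ell_j/(\kappa\tau)$. Using $F_k\ge\vartheta t_k$ and the second inequality in \eqref{hk}, we obtain
\[
\sum\frac{h_{k+1}}{h_k}-2\sum\frac{s_k}{h_k}\le Q.
\]
Put $M:=N-j$. From $t\ge1+\log t$ we get $\sum h_{k+1}/h_k\ge M-H$ and
$\sum s_k^2/h_k^2\le(2/\kappa)\sum(1-h_{k+1}^2/h_k^2)\le4H/\kappa$.
By the Cauchy-Schwarz inequality, $M-H-4\sqrt{MH/\kappa}\le Q$. Therefore $(\sqrt M-2\sqrt{H/\kappa})^2\le Q+9H/\kappa$, and the result follows.
\end{proof}

Combining this local estimate with Section~\ref{sec:plateau}, we obtain a global one.

\begin{theorem}\label{th:arrival}
For each $\gamma\in(0,1)$ there is $C_\gamma$, depending only on $\gamma,\tau,R,\beta,L$, such that every ApDR sequence with $\ell_1\le L$ satisfies
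\begin{equation}\label{Neta}
N(\eta)\le(1+\gamma)\,\pi\sqrt{\frac R{8\rho+2\eta}}+C_\gamma\log\Big(2+\frac1\eta\Big),\qquad\forall\eta>0.
\end{equation}
If $\beta=0$ and $B\cap\inte A\ne\varnothing$, then $y_B^k\in A\cap B$ for some $k\ge1$, and
\begin{equation}\label{N0}
N(0)\le(1+\gamma)\,\pi\sqrt{\frac R{8\rho}}+C_\gamma.
\end{equation}
\end{theorem}
\begin{proof}
In this proof the constants may depend on $\gamma$. Let $\eta\ge0$ with $\rho+\eta>0$. Fix $\mu\in(0,\kappa\tau/8]$ such that $(1+\mu/\tau)(1+8\mu/(\pi\kappa\tau))\le1+\gamma/4$. We first show that there is an index $J\le C$ for which
\begin{equation}\label{alt}
\ell_J\le\mu\qquad\mbox{or}\qquad N(\eta)\le C\log\big(2+1/(\rho+\eta)\big).
\end{equation}
By Proposition~\ref{pr:attract}, there are constants $J$ and $\rho_1\in(0,\tau/2]$ such that $U_J\le\mu^2/2$ whenever $\rho\le\rho_1$. Suppose that $\rho\le\rho_1$ and $\ell_J>\mu$. Then $m_J\ge\mu/2$, so $m_k\ge\mu/4$ for all $k\ge J$ with $\rho(k-J)\le\mu/4$. For these $k$, \eqref{U} gives $U_k\le Ce^{-c(k-J)}+C\rho^2$. After decreasing $\rho_1$, \eqref{E} gives
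\[
F_k\le\big(Ce^{-c(k-J)}-\rho/2\big)_+.
\]
The right side is at most $\eta$ for some $k\le J+C\log(2+1/(\rho+\eta))$. This $k$ satisfies $\rho(k-J)\le\mu/4$ if $\rho_1$ is small enough, which proves \eqref{alt} for $\rho\le\rho_1$. If $\rho>\rho_1$, then \eqref{fejer} with $z=q$ gives $\sum_k(\kappa r_k^2+2\rho_1\|a^k\|)\le C$. Also $\ell_{k+1}\le\|a^k\|+Cr_k$, by \eqref{trivial} and Lemma~\ref{le:geo}(ii). Hence $\ell_J\le\mu$ for some $J\le C$.

The second alternative in \eqref{alt} implies \eqref{Neta} and \eqref{N0}. So assume that $\ell_J\le\mu$ and $N(\eta)>J+2$, and let $N$ be any integer with $J+2<N\le N(\eta)$. By Lemma~\ref{le:geo}(ii), Proposition~\ref{pr:angle} applies with $j=J+2$ and $\vartheta=\vartheta(\eta)$. It gives $N-j\le(1+\gamma/4)Q+CH$. Since $1/\vartheta\le1+\sqrt{2R/(4\rho+\eta)}$, we get
\begin{equation}\label{NH}
N\le\Big(1+\frac{3\gamma}4\Big)\pi\sqrt{\frac R{8\rho+2\eta}}+C(1+H).
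\end{equation}
If $\eta>0$, then $h_j\le\mu$, and $h_N\ge\eta/\sqrt2$ by \eqref{trivial}. This proves \eqref{Neta}.

Now let $\beta=0$, $\eta=0$ and $\rho>0$. We must bound $H$ independently of $N$. Here $\|a^k\|=\lambda_k$, and \eqref{push} gives $\lambda_{k+1}\ge(1-2r_k^2/\tau^2)\lambda_k$ for $J\le k<N$. As $\sum_{k\ge J}r_k^2\le2\mu^2\le\tau^2/4$, both $\lambda_J$ and $\lambda_{J+1}$ are at most $2\lambda_{N-1}$. The projection onto $B$ is exact and $y_B^J\in B$, so
\[
\|b^{J+1}\|\le\|2y_A^{J+1}-x^{J+1}-y_B^J\|=\|a^J-2a^{J+1}\|.
\]
Thus $r_{J+1}=\|a^{J+1}+b^{J+1}\|\le8\lambda_{N-1}$, and \eqref{trivial} gives
\[
h_j\le\ell_{J+2}\le\lambda_{J+1}+(1+1/\vartheta)r_{J+1}\le C\lambda_{N-1}/\sqrt\rho.
\]
On the other hand, \eqref{fejer0} with $z=q$ and $t=\rho$ gives
\[
2\rho\lambda_{N-1}\le\|x^{N-1}-q\|^2-\|x^N-q\|^2\le Cr_{N-1}\le Ch_N.
\]
Therefore $H\le\log(C\rho^{-3/2})$. The last term of \eqref{NH} is then at most $(\gamma/4)\pi\sqrt{R/(8\rho)}$ plus a constant. Since $N\le N(0)$ was arbitrary, $N(0)$ is finite and satisfies \eqref{N0}.
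\end{proof}

\begin{remark}
Estimate \eqref{Neta} implies $\min_{1\le i\le k}\dist(y_B^i,A)\le C/k^2$, uniformly over all closed convex sets $B$ that meet $A$, including tangent ones. The residual obeys no such uniform bound, since by Corollary~\ref{cor:fixed} it can exceed $\rho/2$ for a number of iterations of order $1/\rho$.
\end{remark}

\section{Examples}\label{sec:ex}
We first show that the constant $\pi$ in \eqref{N0} is optimal. Identify $\R^2$ with $\mathbb C$, take $\theta\in(0,\pi/2)$, and let
\[
A:=\Ball(-iR,R),\qquad B:=\{z:\ \operatorname{Im}(e^{-i\theta}z)\ge0\},\qquad A_0:=\{z:\ \operatorname{Im}z\le0\}\supset A.
\]
The depth of $B$ in $A$ is $\rho=R(1-\cos\theta)$. For the pair $(A_0,B)$ and $x^1=1$, induction gives the spiral of \cite{BBNPW},
\[
x^k=\cos^{k-1}(\theta)\,e^{i(k-1)\theta},\qquad y_B^k=\cos^{k-1}(\theta)\cos(k\theta)\,e^{i\theta},\qquad 1\le k<\frac\pi{2\theta}.
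\]
These shadows have positive imaginary part. The DR sequence for $(A,B)$ starting at $\varepsilon>0$ is $\varepsilon$ times the one for $(A/\varepsilon,B)$ starting at $1$, and $\PJ_{A/\varepsilon}\to\PJ_{A_0}$ locally uniformly as $\varepsilon\downarrow0$. Hence, for small $\varepsilon$, its shadows $y_B^k$ lie outside $A$ for all $k<\pi/(2\theta)$. Therefore
\[
N(0)\ge\frac\pi{2\arccos(1-\rho/R)}=(\pi+o(1))\sqrt{\frac R{8\rho}}\qquad(\rho\downarrow0).
\]

The plateau theorems fail for general convex pairs. Let $A=[-1,0]^2$ and $B=[-\rho,1]\times[-2\rho,1]$ with $0<\rho<1/4$. The shortest separating translation is $(\rho,0)$, but the DR sequence starting at $(0,1)$ has $d^k=(0,-2\rho)$ for all $k\le1/(2\rho)$.

Finally, we return to the data plotted in \cite{DFU}, using the sets as they are drawn there. The ellipse $A$ has centre $0$, semi-axes $2$ and $0.2$, and major axis at $-45^\circ$. The shortest translation that separates the half-plane $\{x_1\ge1.3\}$ from it has length $\sqrt{2.02}-1.3=0.121267040\ldots$ In \cite[Figure~6]{DFU}, the residual of the exact run agrees with all these digits at iterations $8$ to $13$. It is about $0.028$ at iteration $14$ and $0$ at iteration $15$. In the run quoted in the introduction, $B$ is the ellipse with centre $(2.3,0.5)$, semi-axes $2$ and $0.4$, and major axis at $60^\circ$. The steps on the plateau point along $-\nu$, where $\nu\approx(0.824165,0.566350)$, and direct evaluation gives
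\[
\max_{z\in A}\langle\nu,z\rangle-\min_{z\in B}\langle\nu,z\rangle\approx0.04881,
\]
which is the observed height. Both overlaps exceed $\tau=0.02$, so these runs lie outside the hypothesis $\rho\le\rho_0$. They nevertheless display the behaviour described in Theorem~\ref{th:exact}.

\section{Conclusions}\label{sec:con}
For disjoint convex sets, the DR residual is known to measure their distance. We have shown that, for a round set and a convex set that overlap slightly, its plateau measures their penetration depth. The inexact projections of the ApDR algorithm preserve the drift, and to leading order they enlarge the mean square residual on the plateau by at most the factor $1/(1-\beta)$. In practice, this means that the test $y_B^k\in A$ should accompany any test on the residual, since it can replace order $1/\rho$ iterations by order $\log(1/\rho)$. Our bounds count outer iterations and not calls to the linear optimisation oracle. For inexact projections, exact membership $y_B^k\in A$ is proved only on the plateau, and we make no claim about finite termination of the main sequence.

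\begin{thebibliography}{99}
\bibitem{AZ} H.~Abbaszadehpeivasti and M.~Zamani. On the convergence rate of the Douglas-Rachford splitting algorithm. arXiv:2509.06676, 2025.
\bibitem{BBNPW} H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang. The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle. \emph{J. Approx. Theory}, 185:63--79, 2014.
\bibitem{BCL} H.~H. Bauschke, P.~L. Combettes, and D.~R. Luke. Finding best approximation pairs relative to two closed convex sets in Hilbert spaces. \emph{J. Approx. Theory}, 127:178--192, 2004.
\bibitem{BD} H.~H. Bauschke and M.~N. Dao. On the finite convergence of the Douglas-Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces. \emph{SIAM J. Optim.}, 27:507--537, 2017.
\bibitem{BDNP} H.~H. Bauschke, M.~N. Dao, D.~Noll, and H.~M. Phan. On Slater's condition and finite convergence of the Douglas-Rachford algorithm for solving convex feasibility problems in Euclidean spaces. \emph{J. Global Optim.}, 65:329--349, 2016.
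\bibitem{BM} H.~H. Bauschke and W.~M. Moursi. On the Douglas-Rachford algorithm. \emph{Math. Program.}, 164:263--284, 2017.
\bibitem{Boley} D.~Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. \emph{SIAM J. Optim.}, 23:2183--2207, 2013.
\bibitem{BLT} J.~M. Borwein, G.~Li, and M.~K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. \emph{SIAM J. Optim.}, 27:1--33, 2017.
\bibitem{CC} S.~A. Cameron and R.~K. Culley. Determining the minimum translational distance between two convex polyhedra. In \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 591--596, 1986.
\bibitem{DFU} R.~D\'iaz Mill\'an, O.~P. Ferreira, and J.~Ugon. Approximate Douglas-Rachford algorithm for two-sets convex feasibility problems. arXiv:2105.13005, 2021.
\bibitem{DR} J.~Douglas and H.~H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. \emph{Trans. Amer. Math. Soc.}, 82:421--439, 1956.
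\bibitem{GB} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62:532--544, 2017.
\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.
\bibitem{Phan} H.~M. Phan. Linear convergence of the Douglas-Rachford method for two closed sets. \emph{Optimization}, 65:369--385, 2016.
\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn-Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
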